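# How Wide May the Student Be? Rigidity and Folding in Cross-Modality Contrastive Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modality contrastive distillation trains a student to reproduce the softmax similarities of a frozen teacher. Its generalization theory assumes that a small distillation loss yields features that a simple head can use. We show that the truth of this assumption depends on the output width of the student.

Let the teacher's features be uniform on the unit sphere of $\mathbb R^d$, let the student have width $D$, and let the temperature be $\tau=O(1/d)$. If $D=d$, the student's squared distance to a rotation of the teacher is at most a constant times its excess loss $\mathcal E$, uniformly in $d$ and $\tau$. One extra coordinate destroys this uniformity, because the student can fold the sphere. For $d+2\le D\le 2d$, a small loss stops protecting linear probes when $\log(1/\tau)$ reaches $d/(D-d)$, up to a factor $\log d$. At every width the squared distance is $O(\sqrt{\mathcal E}/(\tau d))$, and this rate is attained. The CLIP-style loss with a frozen teacher is stable at all widths, while the total variation gap between modalities is not stable even at equal width.

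## 1 Introduction

Cross-modality distillation uses unlabeled pairs to pass a representation from a data-rich modality, such as images, to a data-poor one, such as sketches. Lin et al. (2024) study two losses for this purpose. The CMD loss matches the student's within-modality softmax similarities to the teacher's. The CMC loss contrasts student features directly against teacher features.

Their bound on the downstream error has a prefactor $\kappa$. It comes from an informativeness assumption, adapted from Ge et al. (2023), under which the downstream loss is at most $\kappa$ times the CMD loss. The size of $\kappa$ is not determined there.

The CMD loss compares only inner products, so it lets the student have more output coordinates than the teacher. This looks harmless, since the extra coordinates can be left at zero. We ask whether it is:

> *Does a small CMD loss still certify the student's features when the student is wider than the teacher?*

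At low temperature the loss sees mainly the distances between nearby points. A sphere cannot be deformed inside a sphere of the same dimension without changing those distances. With spare dimensions it can be folded, and a linear head cannot unfold it. We make this picture quantitative, with the following contributions.

- We bound the distance from the student to the teacher in terms of the excess CMD loss, the two widths and the temperature (Theorem 3.3). Nothing is assumed about the student or the target modality. At equal width, $\kappa$ is independent of dimension and temperature.
- We construct students showing that the width threshold is sharp up to a factor $\log d$, and that the width-free rate is sharp up to a constant (Theorems 4.1 and 4.2).
- We show that the total variation gap admits no such uniform bound (Proposition 4.4), and that the CMC loss admits one at every width (Appendix B).

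## 2 Related Works

**Cross-modality distillation.** The CMD loss goes back to self-supervised distillation (Fang et al., 2021). Lin et al. (2024), and Tran et al. (2026) for unpaired data, bound the student's error through discrepancies between the modalities. We study the step from a small loss to usable features.

**Exact identifiability.** For a uniform teacher, the population CMD loss is the infinite-negative InfoNCE loss with von Mises–Fisher positive pairs. Zimmermann et al. (2021) prove that its exact minimizers at equal width are orthogonal maps; see also Zaliaduonis et al. (2026). Theorem 3.3 is a quantitative form of that result for all widths.

**Approximate identifiability.** Nielsen et al. (2025) show that general softmax models can be close in KL divergence and have dissimilar representations. Nielsen et al. (2026) prove a positive bound that grows with the inverse of the smallest model probability. Their models are more general than ours, but the corresponding factor here is at least $e^{1/\tau}$.

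The closest positive results are those of Klindt et al. (2026, Theorem 3) and Nicollier et al. (2026, Theorem 4.4). They control the nonlinear part of an encoder through the spectral gap of an alignment loss, and we use the same spectral expansion. Both work at equal width and constrain the output distribution separately. The first assumes centered, approximately white outputs, and the second assumes exact preservation of the latent distribution. Our only input is the value of the loss.

**Tools.** Rigidity in equal dimension (Friesecke et al., 2002) and flexibility in positive codimension (Nash, 1954; Kuiper, 1955) are classical. Buchholz and Schölkopf (2024) apply the former to representation learning. Our folds follow the Nash–Kuiper idea of corrugating at separated scales, while our upper bounds use no geometric rigidity theorem. Lemma 3.1 quantifies the uniformity principle of Wang and Isola (2020), through a duality related to the Sinkhorn negentropy of Feydy et al. (2019). Our test kernels are in the spirit of Delsarte et al. (1977).

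## 3 Methodology

**Notations.** A pair from the source and target modalities is $X=(x_{\mathcal A},x_{\mathcal B})\sim P$. The teacher feature is $Z=\phi_{\mathcal A}(x_{\mathcal A})\in S^{d-1}$ and the student feature is $W=\phi_{\mathcal B}(x_{\mathcal B})\in S^{D-1}$, where $D\ge d\ge3$. A narrower student is padded with zeros. The encoders need only be measurable, and $W$ need not be a function of $Z$.

Primes denote a second pair. We write $\beta=1/\tau$ and $s=Z\cdot Z'$, and $\sigma$ for the uniform law on $S^{d-1}$. Positive constants $c,C$ are universal, and $C_T$ depends only on $T$.

### 3.1 Framework of Population Contrastive Distillation

**Step 1.** The teacher is trained and frozen. It defines the Gibbs kernel $p(dx'\mid x)\propto e^{\beta z\cdot z'}P(dx')$. We write $\mathbb E_p$ for expectation under $X\sim P$ and $X'\sim p(\cdot\mid X)$.

**Step 2.** The student defines $q(dx'\mid x)\propto e^{\beta w\cdot w'}P(dx')$. The CMD loss is the cross-entropy of $q$ under $p$. Its excess over the teacher's own value is

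$$\mathcal E=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X)\,\|\,q(\cdot\mid X)\big)=\mathbb E\log\mathbb E_p[e^{\Delta}\mid X]-\mathbb E_p\Delta,\qquad \Delta=\beta(W\cdot W'-s).\tag{1}$$

**Step 3.** A head is fitted on $W$. We measure the quality of $W$ by

$$\mathrm{dist}=\min_{Q^\top Q=I_d}\mathbb E|W-QZ|^2,\qquad \mathrm{err}=\min_{f\text{ affine}}\mathbb E|Z-f(W)|^2 .$$

Taking $f=Q^\top$ shows that $\mathrm{err}\le\mathrm{dist}$. Moreover, any teacher head whose loss is $L$-Lipschitz in the feature transfers to the student, through $Q^\top$, with extra risk at most $L\sqrt{\mathrm{dist}}$. The inequality $\mathrm{err}\le\kappa\,\mathcal E$ is the averaged, squared-loss version of the informativeness assumption.

### 3.2 Theoretical Analysis

We work with the output distribution that contrastive pretraining favors (Wang and Isola, 2020).

**Assumption 3.1.** The teacher feature $Z$ has law $\sigma$.

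This is in force unless stated otherwise. It gives $\mathrm{err}\le1$, with equality exactly when $\mathbb E[WZ^\top]=0$. We call such a student *blind*.

Let $N_d=\int e^{\beta z_1}d\sigma$, and let $K$ be the operator on $L^2(\sigma)$ with kernel $k(z,z')=e^{\beta z\cdot z'}/N_d$. On spherical harmonics of degree $\ell$, the operator $K$ and the negative Laplacian have eigenvalues

$$\lambda_\ell=I_{\ell+d/2-1}(\beta)/I_{d/2-1}(\beta),\qquad \mu_\ell=\ell(\ell+d-2),$$

where $I_\nu$ is the modified Bessel function. We write $\lambda=\lambda^{(d)}=\lambda_1=\mathbb E_ps$.

Expand $g(z)=\mathbb E[W\mid Z=z]$ into harmonic components $g_\ell$. Put $a_\ell=\|g_\ell\|^2$, $a_\infty=\mathbb E|W-g(Z)|^2$ and $\lambda_\infty=0$. These weights sum to one. The linear part of the student has weight $a_1$, and we measure its nonlinear part by

$$\Omega=\sum_{2\le\ell<\infty}\mu_\ell\lambda_\ell a_\ell .$$

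Since $\lambda_\ell$ decreases, only the constant component lets a student align positive pairs better than the teacher does. The first lemma shows what that component costs.

**Lemma 3.1.** For every $\tau>0$ and every probability measure $\nu$ on $S^{D-1}$ with mean $m$,

$$\int\log\Big(\frac1{N_D}\int e^{\beta w\cdot w'}d\nu(w')\Big)d\nu(w)\ \ge\ \frac{|m|^2}{\tau+(1+\lambda^{(D)})/D}.$$

The constant matters. As $\tau\to0$ with $D=d$, this cost tends to $d|m|^2/2$, while the gain in alignment tends to $(d-1)|m|^2/2$. Rigidity rests on the difference. The proof is in Appendix A.2.

**Theorem 3.2.** Let $\tau d\le T$ and $\Lambda=(D-d)\log(1+\frac1{\tau d})$. Then

$$1-a_1+\Omega\le C_T(\mathcal E+\Lambda)\qquad\text{and}\qquad \Omega\le C\beta(\sqrt{\mathcal E}+\mathcal E).$$

*Proof sketch.* The first bound combines Lemma 3.1 with the spectrum of $K$. For the second, we test $\Delta$ against a kernel that annihilates degrees $0$ and $1$ and is positive on all higher degrees. Appendix A.3 gives the full proof.

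A further, anisotropic test shows that the linear part is nearly an isometry. This gives the main result.

**Theorem 3.3.** If $\tau d\le T$, every student satisfies

$$\mathrm{err}\le\mathrm{dist}\le C_T\min\left\{\mathcal E+\frac{D-d}{d}\log\Big(1+\frac1{\tau d}\Big),\ \ \frac{\sqrt{\mathcal E}}{\tau d}\right\}.\tag{2}$$

If instead $Z$ has a density in $[1/b,b]$ with respect to $\sigma$, then (2) holds with $b^4C_T$ in place of $C_T$.

The proof is in Appendix A.4. At equal width only the term $\mathcal E$ is needed, so $\kappa\le C_T$. The logarithmic term is the price of the extra room in a wider sphere. The last term holds at all widths and is polynomial in $1/\tau$. No modality gap appears, because whatever the target modality fails to convey is already counted in $\mathcal E$.

## 4 Constructions and Discussion

**Setup.** Every student constructed below is a function of $Z$. The failures therefore occur even when the target modality loses no information. Full proofs are in Appendix C.

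### 4.1 Main Results

**Theorem 4.1 (folded students).**

(a) For every $d\ge3$ there is a fixed student of width $d+1$ with $\mathrm{err}\ge1/2$ whose excess loss tends to $0$ as $\tau\to0$.

(b) Let $d\ge8$, $D\ge d+2$ and $0<\varepsilon<1$. If

$$\log\frac1\tau\ge C\,\frac{D}{D-d}\,\log\frac d\varepsilon,$$

then some student of width $D$ has $\mathcal E\le\varepsilon$ and $\mathrm{err}\ge1/2$.

**Theorem 4.2 (harmonic students).** There is a universal $c_0>0$ with the following property. If $\tau d\le c_0$, $D\ge d^3$ and $0<\delta\le1$, then some student has $\mathrm{dist}\ge\delta$ and $\mathcal E\le C(\delta\tau d)^2$. For $\delta=1$ it is blind.

**Relationship with the upper bound.** By Theorems 3.3 and 4.1(a), $\kappa$ stays bounded as $\tau\to0$ if and only if the student is no wider than the teacher. For $\tau d\le c_0$, the results combine as follows.

| Width of the student | Infimum of $\mathcal E$ subject to $\mathrm{err}\ge1/2$ |
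|---|---|
| $(D-d)\log(1+\frac1{\tau d})\le cd$ | at least a universal constant |
| $(D-d)\log\frac1\tau\ge CD\log\frac d\varepsilon$, with $D\ge d+2\ge10$ | at most $\varepsilon$ |
| any $D$ | at least $c(\tau d)^2$ |
| $D\ge d^3$ | at most $C(\tau d)^2$ |

For small fixed $\varepsilon$ and $D\le2d$, the first two rows locate the critical value of $\log(1/\tau)$ up to a factor $O(\log d)$. In particular, a few spare coordinates cause this failure only at exponentially small temperatures. Width $d^3$ causes it as soon as $\tau\ll1/d$.

### 4.2 Further Discussion

**The constant at equal width.** Take $W=(Z+\epsilon e)/|Z+\epsilon e|$ for a unit vector $e$. The first-order perturbation $e-(e\cdot Z)Z$ is even, so $\mathrm{dist}\sim\epsilon^2(d-1)/d$ as $\epsilon\to0$. By (1),

$$\mathcal E\sim\tfrac12\epsilon^2\,\mathbb E\,\mathrm{Var}_p\big(\beta(1-s)\,e\cdot(Z+Z')\mid Z\big).$$

As $\tau\to0$, the variable $\beta(1-s)$ converges with all moments to a Gamma variable of variance $(d-1)/2$. Hence $\mathrm{dist}/\mathcal E\to1$ in the iterated limit, and $C_T\ge1$ in every dimension.

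**A critical temperature.** For students of unrestricted width, the cost of blindness changes order at one value of $\tau d$.

**Proposition 4.3.** Fix $T>0$, set $\tau=T/d$, and let $\mathcal E^*$ be the infimum of $\mathcal E$ over blind students of all widths. As $d\to\infty$, we have $\mathcal E^*=\Theta(1)$ if $T\le3/2$, and $\mathcal E^*=\Theta(d)$ if $T>3/2$.

**Total variation.** Lin et al. measure the gap between modalities by the total variation distance between their Gibbs laws. Unlike $\mathcal E$, this distance charges little for cutting the sphere and rearranging the pieces.

**Proposition 4.4.** There is a blind, uniformly distributed $W$ of width $d$ such that, for every $\tau$,

$$\mathbb E\,d_{TV}\big(p(\cdot\mid X),q(\cdot\mid X)\big)\le2\sqrt{\tau d}.$$

If this $W$ is the ideal feature of the target modality, the gap is small, yet an exact copy of the teacher predicts nothing about $W$ linearly. A constant converting the gap into probe error must therefore be at least $1/(2\sqrt{\tau d})$. This is consistent with the theorem of Lin et al., whose prefactor may depend on $\tau$.

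**Scope.** Our results concern the population loss and teachers with two-sided density bounds. They say what the value of the loss certifies, and do not say whether training finds the folded students. The factor $\log d$ in the width threshold remains open.

## 5 Conclusion

For a well-spread teacher, the averaged informativeness assumption behind contrastive distillation holds with a uniform constant when the student is no wider than the teacher. Wider students can fold, and the temperature determines how many spare coordinates they need. Matching the widths, or adding a CMC term, rules this out.

## A Detailed Proofs of the Upper Bounds

### A.1 Estimates for the Gibbs kernel

These estimates hold for all $\tau>0$. For $\alpha\ge1/2$, Amos (1974) gives

$$R(\alpha+\tfrac12)\le\frac{\beta}{\alpha+\sqrt{\beta^2+(\alpha+1)^2}}\le\frac{I_{\alpha+1/2}(\beta)}{I_{\alpha-1/2}(\beta)}\le R(\alpha):=\frac{\beta}{\alpha+\sqrt{\beta^2+\alpha^2}}.\tag{3}$$

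The ratio $\lambda_\ell/\lambda_{\ell-1}$ corresponds to $\alpha=(\mu_\ell-\mu_{\ell-1})/2$. Since $1+\tau\alpha\le1/R(\alpha)\le1+2\tau\alpha$,

$$\lambda\ge\frac1{1+\tau d},\qquad\lambda_2\ge\frac{\lambda}{1+2\tau d},\qquad\beta(\lambda_{\ell-1}-\lambda_\ell)\ge\tfrac12(\mu_\ell-\mu_{\ell-1})\lambda_\ell.\tag{4}$$

Summing the last inequality and using $\mu_\ell\ge2\mu_1$ gives

$$\beta(\lambda_1-\lambda_\ell)\ge\mu_\ell\lambda_\ell/4\qquad(2\le\ell<\infty).\tag{5}$$

Under $\mathbb E_p$, the variable $s$ is independent of $X$ and has density proportional to $e^{\beta s}(1-s^2)^{(d-3)/2}$. Put

$$A=\beta(1-s^2)-(d-1)s.$$

Integration by parts gives $\mathbb E_p[(1-s^2)f'(s)+Af(s)]=0$ for polynomials $f$. With $f=1$ we get $\mathrm{Var}\,s=1-\lambda^2-(d-1)\lambda/\beta$.

The second inequality in (3), with $\alpha=(d-1)/2$, reads $\beta/\lambda-\alpha\le\sqrt{\beta^2+(\alpha+1)^2}$. Both sides are positive, and squaring gives $\mathrm{Var}\,s\le d\lambda^2/\beta^2$. The Bessel recurrence gives $\lambda_2=1-d\lambda/\beta>0$. Therefore

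$$\mathrm{Var}\,s\le\min\Big\{\frac d{\beta^2},\frac1d\Big\},\qquad d\lambda-\beta(1-\lambda^2)=\lambda-\beta\,\mathrm{Var}\,s\ge\lambda\lambda_2,\qquad\beta(1-\lambda)\le\frac d2,\tag{6}$$

where the third inequality follows from the second.

Finally, $f=A^3$ gives

$$\mathbb E_pA^4=3\,\mathbb E_p\big[A^2\big(2sA+(d-1)(1+s^2)\big)\big]\le6\|A\|_4^3+6d\|A\|_4^2,\quad\text{so}\quad\|A\|_4\le C\sqrt d.\tag{7}$$

### A.2 Proof of Lemma 3.1

Only one sphere is involved, so we write $d$ for $D$. The kernel $k$ is positive definite on all of $\mathbb R^d$. For compactly supported measures put $\langle\pi,\pi'\rangle=\iint k\,d\pi\,d\pi'$.

Fix $v\in\mathbb R^d$ and let $\sigma_v$ be the law of $Z+\tau v$. For unit vectors $w$, we have $\int k(w,\cdot)\,d\sigma_v=e^{v\cdot w}=:h(w)$. Let

$$u(w)=\int k(w,\cdot)\,d\nu,\qquad \pi=(h/u)\,\nu,\qquad J=\int h^2/u\,d\nu.$$

Then $\langle\pi,\sigma_v\rangle=J$. The inequality $2xy\le x^2+y^2$ gives $\langle\pi,\pi\rangle\le\int(h/u)^2u\,d\nu=J$. By Cauchy–Schwarz, $J\le\langle\sigma_v,\sigma_v\rangle$. With Jensen's inequality,

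$$2v\cdot m-\int\log u\,d\nu\le\log J\le\tau|v|^2+\log\mathbb E_pe^{v\cdot(Z+Z')}.\tag{8}$$

To bound the last term, let $U=|Z+Z'|^2/4=(1+s)/2$ and $r_j=\mathbb E_pU^{j+1}/\mathbb E_pU^j$. The density of $U$ is $x^{\alpha-1}f(x)$, where $\alpha=(d-1)/2\ge1$ and $f$ is log-concave.

For integrable log-concave $f$, the map $t\mapsto\Gamma(t)^{-1}\int_0^\infty x^{t-1}f(x)\,dx$ is log-concave (Borell, 1973). So $r_j/(\alpha+j)$ is nonincreasing. By (6), $r_1=r_0\big(1+\mathrm{Var}\,s/(1+\lambda)^2\big)\le r_0(d+1)/d$. For $j\ge1$ it follows that

$$r_j\le r_1\frac{\alpha+j}{\alpha+1}\le r_0\frac{d+2j}d .$$

Hence $\mathbb E_pU^j\le(2r_0/d)^j(d/2)_j$, where $(\cdot)_j$ is the rising factorial and $2r_0=1+\lambda$. Since $Z+Z'$ is rotation invariant,

$$\mathbb E_pe^{v\cdot(Z+Z')}=\sum_{j\ge0}\frac{|v|^{2j}\,\mathbb E_pU^j}{j!\,(d/2)_j}\le e^{(1+\lambda)|v|^2/d}.$$

Insert this in (8) and optimize over $v$. ∎

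### A.3 Proof of Theorem 3.2

**First bound.** Let $\mathcal U$ be the left side of Lemma 3.1 for the law of $W$, whose mean satisfies $|m|^2=a_0$. Conditioning on $(Z,Z')$ gives $\mathbb E_p[W\cdot W']=\sum_\ell\lambda_\ell a_\ell$. Thus (1) becomes

$$\mathcal E+\log(N_d/N_D)=\mathcal U-\beta(1-\lambda)a_0+\beta\sum_{2\le\ell\le\infty}(\lambda_1-\lambda_\ell)a_\ell .$$

By (3), $\lambda^{(D)}\le\lambda$. Lemma 3.1 and (6) then give

$$\mathcal U-\beta(1-\lambda)a_0\ge\Big(\frac d{1+\lambda+\tau d}-\beta(1-\lambda)\Big)a_0=\frac{d\lambda-\beta(1-\lambda^2)}{1+\lambda+\tau d}\,a_0\ge\frac{\lambda\lambda_2}{2+T}\,a_0 .$$

By (5), the last term of the identity is at least $\Omega/4$. It is also at least $\frac14\mu_2\lambda_2\sum_{2\le\ell\le\infty}a_\ell$. In view of (4), it remains to show that $\log(N_d/N_D)\le6\Lambda$ for $D>d$.

We have $\partial_\beta\log N_d=\lambda^{(d)}$ and $|R'(\alpha)|\le(\beta^2+\alpha^2)^{-1/2}$. Hence

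$$\partial_\beta\log\frac{N_d}{N_D}\le R\big(\tfrac{d-1}2\big)-R\big(\tfrac D2\big)\le\frac{D-d}{\sqrt{\beta^2+d^2/9}}.$$

Integrating from $\beta=0$ gives $\log(N_d/N_D)\le(D-d)\log(1+6\beta/d)\le6\Lambda$.

**A test inequality.** Let $\psi(Z,Z')$ be bounded, with $\psi\ge-b$ and $\mathbb E_p[\psi\mid X]=0$. For $0<t\le1/b$, apply the Gibbs variational principle in (1) with the conditional density $1+t\psi$. Since $(1+x)\log(1+x)\le x+x^2$, we get $\mathcal E\ge t\,\mathbb E_p[\psi\Delta]-t^2\|\psi\|_2^2$. Take $1/t=b+\|\psi\|_2/\sqrt{\mathcal E}$, or let $t\to0$ if $\mathcal E=0$. This yields

$$\mathbb E_p[\psi\Delta]\le2\|\psi\|_2\sqrt{\mathcal E}+b\,\mathcal E.\tag{9}$$

**Second bound.** Let $\mathsf L$ be the spherical Laplacian in $z'$. For a function $f$ of $s$,

$$\mathsf L(fk)/k=(1-s^2)f''+\big(2\beta(1-s^2)-(d-1)s\big)f'+\beta Af .$$

Using this with $f=1$ and then with $f=A$, we find

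$$\psi:=\tau^2\,\frac{\mathsf L(\mathsf L+\mu_1)k}{k}=(A-2s)^2-(d+1)(1+s^2).$$

So $\psi\ge-2(d+1)$, and $\|\psi\|_2\le Cd$ by (7). The kernel $\psi k$ has eigenvalues $\tau^2\mu_\ell(\mu_\ell-\mu_1)\lambda_\ell$, which vanish for $\ell=0,1$. Hence $\psi$ has conditional mean zero, and

$$\mathbb E_p[\psi\Delta]=\tau\sum_{2\le\ell<\infty}\mu_\ell(\mu_\ell-\mu_1)\lambda_\ell a_\ell\ge\tau(d+1)\,\Omega .$$

Now apply (9). ∎

### A.4 Proof of Theorem 3.3

Write $g_1(z)=Mz$, and rotate the teacher's coordinates so that $M^\top M=\mathrm{diag}(\theta_i^2)$ with $\theta_i\ge0$. Then $a_1=\frac1d\sum\theta_i^2\le1$, and

$$\mathrm{dist}=\frac2d\sum_i(1-\theta_i)=1-a_1+\frac1d\sum_i(1-\theta_i)^2.\tag{10}$$

Let $I=\{i:\theta_i<1\}$ and $S=\sum_{i\in I}(1-\theta_i^2)$. By (10), $\mathrm{dist}\le2S/d$.

**The anisotropic test.** Let $L_{ij}=z_i'\partial_j-z_j'\partial_i$ be the rotation fields in $z'$, and put $\mathsf L_I=\sum_{i\in I}\sum_{j\ne i}L_{ij}^2$. This operator preserves each harmonic space. Since $\mathsf L=\sum_{i<j}L_{ij}^2$, it satisfies $0\preceq-\mathsf L_I\preceq-2\mathsf L$. On linear functions,

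$$-\mathsf L_Iz_i'=\big((d-2)1_{i\in I}+|I|\big)z_i'.$$

The function $\psi_I=\tau\,\mathsf L_Ik/k$ has conditional mean zero. With inner products in $L^2(\sigma)$,

$$\begin{aligned}\mathbb E_p[\psi_I\Delta]&=\langle g,\mathsf L_IKg\rangle-\langle z,\mathsf L_IKz\rangle\\&\ge\frac\lambda d\sum_i\big((d-2)1_{i\in I}+|I|\big)(1-\theta_i^2)-2\Omega\ \ge\ \frac{\lambda S}3-2\Omega .\end{aligned}$$

The last step uses $\sum_i(1-\theta_i^2)\ge0$ and $d\ge3$.

Write $Z'=sZ+\sqrt{1-s^2}\,V$, where $(Z,V)$ is a uniform orthonormal pair independent of $s$. Let a subscript $I$ denote restriction to the coordinates in $I$. Differentiation gives

$$\psi_I=\beta(1-s^2)\big(|Z_I|^2+|V_I|^2\big)-(d-2)\,Z_I\cdot Z_I'-|I|s\ \ge-2d .$$

Each of $|Z_I|^2$, $|V_I|^2$ and $Z_I\cdot V_I$ has variance at most $C/d$. Replacing them by their means turns $\psi_I$ into $2|I|A/d$. Their coefficients in $\psi_I$ are functions of $s$ with $L^2$ norm at most $Cd$, by (7). Hence $\|\psi_I\|_2\le C\sqrt d$, and (9) gives

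$$S\le C_T\big(\Omega+\sqrt{d\mathcal E}+d\mathcal E\big).\tag{11}$$

**The width-free bound.** For $\mathcal E\le1$, combine (11) with the second bound of Theorem 3.2. For $\mathcal E>1$, use $\mathrm{dist}\le2$. In both cases $\mathrm{dist}\le C_T\sqrt{\mathcal E}/(\tau d)$.

**The case $D>d$.** Here $1\le C_T\Lambda$, and $\sqrt{d\mathcal E}\le1+d\mathcal E$. The first bound of Theorem 3.2 and (11) give $\mathrm{dist}\le C_T(\mathcal E+\Lambda/d)$.

**The case $D=d$.** Here $\Lambda=0$, so $1-a_1\le C_T\mathcal E$ and $S\le C_T(\sqrt{d\mathcal E}+d\mathcal E)$. Since $\sum\theta_i^2\le d$, we have $\sum|1-\theta_i^2|\le2S$. Also $(1-\theta)^2\le\min\{|1-\theta^2|,|1-\theta^2|^2\}$ for $\theta\ge0$. Therefore

$$\sum_i(1-\theta_i)^2\le\min\{2S,4S^2\}\le C_T\,d\mathcal E,$$

and (10) concludes.

**Bounded densities.** We use the perturbation argument of Holley and Stroock (1987). With $\varphi(x)=e^x-1-x\ge0$, equation (1) reads

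$$\mathcal E=\min_f\mathbb E_p\,\varphi(\Delta-f(X)),$$

where $f$ ranges over measurable functions. Let $\varrho$ be the density of $Z$. The law $\tilde P=P/\varrho(Z)$ satisfies Assumption 3.1. The Gibbs pair law under $P$ has density $\varrho(Z)\varrho(Z')/K\varrho(Z)\ge b^{-3}$ with respect to the one under $\tilde P$. Hence $\tilde{\mathcal E}\le b^3\mathcal E$. Since also $\mathrm{dist}\le b\,\widetilde{\mathrm{dist}}$, the claim follows. ∎

## B The CMC Loss

Pad $Z$ with zeros to width $D$, and let $\mathbb E'$ average over an independent pair $X'$. The population CMC loss is

$$-2\beta\,\mathbb E[Z\cdot W]+\mathbb E\log\mathbb E'e^{\beta Z'\cdot W}+\mathbb E\log\mathbb E'e^{\beta Z\cdot W'} .$$

Let $\mathcal E_{\rm CMC}$ be its excess over $-2\beta+2\log N_d$, its value at $W=Z$.

**Proposition B.1.** For all $D\ge d$ and $\tau>0$, we have $\mathbb E|W-Z|^2\le3(\tau+1/d)\,\mathcal E_{\rm CMC}$.

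*Proof.* We have $\mathbb E'e^{\beta Z'\cdot W}=N_d\,\mathbb E_p[e^{\beta(Z'\cdot W-s)}\mid X]$, and likewise for the other term. Moreover $\mathbb E_p[Z'\cdot W]=\mathbb E_p[Z\cdot W']=\lambda\,\mathbb E[Z\cdot W]$. By Jensen's inequality, each logarithmic term is at least $\log N_d-\beta\lambda\,\mathbb E[1-Z\cdot W]$. Hence $\mathcal E_{\rm CMC}\ge\beta(1-\lambda)\,\mathbb E|W-Z|^2$. By (4), $\beta(1-\lambda)\ge\lambda(d-1)/2\ge d/(3+3\tau d)$. ∎

Since $\mathcal E\ge0$, the same bound, divided by $\alpha$, holds for the mixture $\alpha\,\mathcal E_{\rm CMC}+(1-\alpha)\,\mathcal E$ with $0<\alpha\le1$. Lin et al. examine this mixture empirically.

## C Details of the Constructions

### C.1 Proof of Theorem 4.1

Both parts use the following estimate.

**Lemma C.1.** Let $\beta\ge1$, $h>0$ and $0<\xi\le1/2$. Suppose that $W=g(Z)$, where for all $z,z'$

$$(1-\xi)\min\{|z-z'|^2,h^2\}\le|g(z)-g(z')|^2\le(1+\xi)|z-z'|^2.$$

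Then $\mathcal E\le2\xi d+e\,\beta^{d/2}e^{-\beta h^2/4}$.

*Proof.* By (6), $-\mathbb E_p\Delta\le\xi\beta(1-\lambda)\le\xi d/2$. Let $G(\beta)=e^{-\beta}N_d=\int e^{-\beta|z-z'|^2/2}d\sigma(z')$. Then

$$\mathbb E_p[e^\Delta\mid X]\le\frac{G((1-\xi)\beta)+e^{-\beta h^2/4}}{G(\beta)}.$$

Again by (6), $-\beta(\log G)'\le d/2$. So $G((1-\xi)\beta)/G(\beta)\le(1-\xi)^{-d/2}\le e^{\xi d}$, and $G(\beta)\ge G(1)\beta^{-d/2}\ge e^{-1}\beta^{-d/2}$. Conclude from (1) and the inequality $\log(x+y)\le\log x+y$ for $x\ge1$. ∎

**Part (a).** We use the Nash–Kuiper theorem in the following form (Gromov, 1986, §2.4.9). A smooth embedding of a compact Riemannian manifold into a Riemannian manifold of larger dimension, if it strictly shortens all nonzero tangent vectors, is a uniform limit of $C^1$ isometric embeddings.

Let $\Theta_\omega$ rotate each coordinate pair $(z_{2i-1},z_{2i})$ by the angle $\omega(z_{2i-1}^2+z_{2i}^2)$. This is an odd diffeomorphism preserving $\sigma$. The matrix $\mathbb E[\Theta_\omega(Z)Z^\top]$ is block diagonal, and its $2\times2$ blocks vanish as $\omega\to\infty$ by the Riemann–Lebesgue lemma. So the probe error of $\Theta_\omega(Z)$ tends to $2\lfloor d/2\rfloor/d\ge2/3$. Fix $\omega$ for which it exceeds $1/2$.

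Put $F=\eta\,\mathrm{diag}(2,1,\dots,1)\,\Theta_\omega$ and $f=(F,\sqrt{1-|F|^2})$. For small $\eta$, the map $f$ is a strictly shortening embedding into $S^d$. Its last coordinate is even and nonconstant, hence uncorrelated with $Z$ and with $F$. Thus $f(Z)$ has invertible covariance and $\mathrm{err}>1/2$. Both properties survive small uniform perturbations, so some $C^1$ isometric embedding $g$ has $\mathrm{err}>1/2$.

The map $g$ does not increase geodesic distances between points of unit spheres, so it does not increase chordal distances. It is injective, and $|g(z)-g(z')|/|z-z'|\to1$ uniformly as $|z-z'|\to0$. By compactness, for every $\xi$ the hypothesis of Lemma C.1 holds with some $h>0$. Hence $\mathcal E\to0$ as $\tau\to0$.

**Part (b): one fold.** Set $\eta=\varepsilon/(24d^2)$ and let $0<\rho\le\eta^2/8$. Let $\gamma:\mathbb R\to\mathbb R^2$ be the unit-speed serpentine made of horizontal segments of length $\eta$, stacked $2\rho$ apart and joined on alternate sides by semicircles of radius $\rho$. Place $\gamma(0)=0$ at the midpoint of a semicircle, and let $n=(-\gamma_2',\gamma_1')$. Then $\gamma_1,n_1$ are even, $\gamma_2,n_2$ are odd, and $n_1$ vanishes on the segments.

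Define $\Phi_\rho(x,y)=\gamma(x)+y\,n(x)$ and $h=\eta\rho/2$. The map $\Phi_\rho$ is a homeomorphism from $\{|y|<2h\}$ onto the open $2h$-neighborhood of the curve. It is piecewise smooth there, with singular values in $[1-\eta,1+\eta]$.

Let $u,u'\in\{|y|\le h\}$. If their images are less than $h$ apart, the segment between the images stays in that neighborhood and can be pulled back. Therefore

$$(1-\eta)\min\{|u-u'|,h\}\le|\Phi_\rho(u)-\Phi_\rho(u')|\le(1+\eta)|u-u'|.\tag{12}$$

For $|x|\le1$ and $|y|\le h$, the two components of $\Phi_\rho$ are at most $2\eta$ and $4\rho/\eta$ in absolute value. The set $\{|x|\le1:n_1(x)\ne0\}$ has length at most $3\pi\rho/\eta\le2\eta$.

**Composing the folds.** Let $j=\min\{D-d-1,\lfloor d/4\rfloor\}$ and $L=\lceil d/j\rceil\le CD/(D-d)$. Split the coordinates of $z$ into $j$ chains of length at most $L$. Give each chain a spare coordinate $y$, initially $0$.

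In round $l=1,\dots,L$, each chain that has an $l$-th coordinate $x$ replaces $(x,y)$ by $\Phi_{\rho_l}(x,y)$, where

$$\rho_l=(\eta^2/8)^{L+1-l},\qquad h_l=\eta\rho_l/2 .$$

Since $4\rho_l/\eta=h_{l+1}$, the spare coordinate always lies in the range required by (12). The result is a map $F:S^{d-1}\to\mathbb R^{d+j}$ with $|F|^2\le5\eta^2d$. Let $g=(F,\sqrt{1-|F|^2})$, padded with zeros.

**The loss.** Inequality (12) passes to products of maps and to compositions. The last coordinate multiplies squared distances by at most $1+10\eta^2d\le1+\eta$. Thus

$$(1-\eta)^{2L}\min\{|z-z'|^2,h_1^2\}\le|g(z)-g(z')|^2\le(1+\eta)^{2L+1}|z-z'|^2 .$$

Lemma C.1 applies with $\xi=6d\eta=\varepsilon/(4d)$ and $h=h_1\ge(\varepsilon/d)^{CL}$. Using $\log\beta\le2\sqrt\beta$, we get $\mathcal E\le\varepsilon$ once $\sqrt\beta\ge Cd/(\varepsilon h_1^2)$. The hypothesis on $\tau$ ensures this.

**The probe error.** Consider a chain $x_1,x_2,\dots$, and suppress the round index on $\gamma$ and $n$. The output that replaces $x_l$ is

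$$\gamma_1(x_l)+n_1(x_l)\sum_{r<l}\gamma_2(x_r)\prod_{r<t<l}n_2(x_t).$$

The first term is even in every coordinate. The $r$-th summand is odd in $x_r,\dots,x_{l-1}$ and even in the others.

Let $\Pi$ be the orthogonal projection onto functions that are odd in $x_r$ and even in all other coordinates. If $f$ is an affine function of these $d$ outputs, then $\Pi f$ is a multiple of $n_1(x_{r+1})\gamma_2(x_r)$, or zero when $x_r$ ends its chain. In the first case,

$$\|x_r-f\|^2\ge\|x_r-\Pi f\|^2\ge\mathbb E\big[x_r^2\,1\{n_1(x_{r+1})=0\}\big]\ge\frac1d-\frac{2\eta\sqrt d}{d-1}.$$

Here we used $\mathbb E[x_r^2\mid x_{r+1}]\le1/(d-1)$ and the bound $\sqrt d$ on the density of a coordinate. In the second case the error is at least $1/d$.

These $d$ outputs therefore leave a total error of at least $7/8$. By Bessel's inequality, each of the other $j+1$ features lowers it by at most $1/d$. So $\mathrm{err}\ge7/8-(j+1)/d\ge1/2$. ∎

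### C.2 Proof of Theorem 4.2

By the addition theorem, there are unit-vector maps $Y_\ell$, whose coordinates are harmonics of degree $\ell$, with $Y_\ell(z)\cdot Y_\ell(z')=P_\ell(s)$. Here

$$P_2=\frac{ds^2-1}{d-1},\qquad P_3=\frac{(d+2)s^3-3s}{d-1}.$$

For $c_0\le0.05$ we have $\lambda\ge0.95$, so $P_3'(\lambda)>1$. Put $a=\delta/P_3'(\lambda)$ and

$$W=\big(\sqrt{\delta-a},\ \sqrt{1-\delta}\,Z,\ \sqrt a\,Y_3(Z)\big).$$

The width is $1+\binom{d+2}3\le d^3$. By (10), $\mathrm{dist}=2-2\sqrt{1-\delta}\ge\delta$, and $W$ is blind for $\delta=1$.

Up to an additive constant, $\Delta=\delta\Delta_1$, where

$$\Delta_1=\beta(s-\lambda)(r-1),\qquad r=\frac{s^2+s\lambda+\lambda^2-b}{3\lambda^2-b},\qquad b=\frac3{d+2}\le0.6 .$$

On $[-1,1]$ we have $1/40\le r\le8/7$ and $|r-1|\le1.5|s-\lambda|$. With $H=\beta|s-\lambda|$, this gives $|\Delta_1|\le\min\{1.5\tau H^2,\ 0.975H\}$.

By (6) at inverse temperature $\beta(1+u)$, the second derivative of $u\mapsto\log\mathbb E_pe^{u\beta(s-\lambda)}$ is at most $d/(1+u)^2$. So this function is at most $C_1du^2$ for $|u|\le0.995$, with $C_1$ universal. Apply Chernoff's bound with $|u|=0.995$ when $y\ge200C_1d$, and with $|u|=y/(400C_1d)$ otherwise. We obtain

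$$\mathbb P(H\ge y)\le2e^{-J(y)},\qquad J(y)=\min\{y^2/(800C_1d),\ 0.99y\}.$$

Hence $J=J(H)$ satisfies $\mathbb P(J\ge v)\le2e^{-v}$. For $c_0$ small enough, $|\Delta_1|\le0.99J$. Also $|\Delta_1|\le1.5\tau H^2\le C\tau d(1+J)^2$. By (1),

$$\mathcal E\le\mathbb E_p\big[e^{\delta\Delta_1}-1-\delta\Delta_1\big]\le C(\delta\tau d)^2\,\mathbb E_p\big[(1+J)^4e^{0.99J}\big]\le C(\delta\tau d)^2 .\qquad∎$$

### C.3 Proof of Proposition 4.3

Let $t\in(0,1)$ solve $1-t^2=Tt$. Then $t\ge1/2$ exactly when $T\le3/2$. By (3), $\lambda_\ell\to t^\ell$ for each $\ell$. The convergence is uniform in $\ell$, because $\lambda_\ell$ is positive and decreasing.

**The case $T>3/2$.** A constant student has $\mathcal E\le\beta=O(d)$. For the lower bound, fix $\bar T>T$ and use bars for quantities at temperature $\bar T/d$. The symmetrized divergence between $\bar p$ and $p$ equals $(\beta-\bar\beta)(\lambda-\bar\lambda)$, so this bounds $\mathrm{KL}(\bar p\,\|\,p)$. The Gibbs variational principle in (1) gives

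$$\mathcal E\ge\beta\Big[\lambda-\bar\lambda-\sum_\ell a_\ell(\lambda_\ell-\bar\lambda_\ell)\Big]-(\beta-\bar\beta)(\lambda-\bar\lambda).$$

A blind student has $a_1=0$. For $\ell\ge2$ we have $t^\ell-\bar t^{\,\ell}\le\ell t^{\ell-1}(t-\bar t)\le2t(t-\bar t)$. Hence

$$\liminf_{d\to\infty}\frac{\mathcal E^*}d\ge(t-\bar t)\Big(\frac1{\bar T}-\frac{2t}T\Big).$$

This is positive for $\bar T$ close to $T$, since $2t<1$.

**The case $T\le3/2$.** Theorem 3.3 bounds $\mathcal E^*$ below by a positive constant. For the upper bound, let $t_d$ be the mode of $s$, given by $\beta(1-t_d^2)=(d-3)t_d$. Then $t_d\ge t\ge1/2$ and $t_d\to t$. So $a=(d-1)/(2dt_d)\le1$, and $W=(\sqrt{1-a},\sqrt a\,Y_2(Z))$ is a blind student. Up to a constant, $\Delta$ equals $\Delta_0=\beta(s-t_d)^2/(2t_d)\ge0$.

Write the density of $s$ as a multiple of $e^{-F(s)}$ with $F(t_d)=0$. Then

$$\mathcal E\le\log\int e^{\Delta_0-F}ds-\log\int e^{-F}ds .$$

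The difference $F-\Delta_0$ depends only on $s^2$. As a function of $s^2$, it vanishes together with its derivative at $t_d^2$, and its second derivative is at least $(d-3)/2$. Thus $F-\Delta_0\ge(d-3)(|s|-t_d)^2/16$, and the first integral is $O(d^{-1/2})$. Since $F''=O(d)$ near $t_d$, the second integral is at least a constant times $d^{-1/2}$. So $\mathcal E=O(1)$. ∎

### C.4 Proof of Proposition 4.4

Let $\chi(z)=\operatorname{sign}\operatorname{Re}(z_1+\mathrm iz_2)^4$ and $W=\chi(Z)Z$. Since $\chi$ is even, $W$ is uniform. In the polar angle of $(z_1,z_2)$, the function $\chi$ has no Fourier modes of order below four. It is therefore orthogonal to all quadratic polynomials, and $\mathbb E[WZ^\top]=0$.

The kernels $p$ and $q$ have the same normalizer, so they agree where $\chi(Z)=\chi(Z')$. The expected total variation is thus at most the probability under $\mathbb E_p$ that $\chi(Z)\ne\chi(Z')$. This event requires one of four fixed hyperplanes to separate $Z$ from $Z'$. By rotation invariance, each does so with probability $\mathbb E_p[\arccos s]/\pi\le\frac12\mathbb E_p|Z-Z'|$. By (6), the total is at most $2\sqrt{2(1-\lambda)}\le2\sqrt{\tau d}$. ∎
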